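# Logarithmic Sample Complexity of the Linear Quadratic Regulator: Learning from the Stability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time LQR problem with known cost weights and unknown controllable dynamics. We show that an $\varepsilon$-optimal policy can be found from $\mathcal O(\log(1/\varepsilon))$ noisy one-point cost evaluations, without observing any state. The bound is polynomial in the dimensions and logarithmic in the conditioning of the system. If every evaluated policy must be stable with cost at most $L$, the optimal number of evaluations is of order $1/(\varepsilon L^2)+\log(1/\varepsilon)$, up to a $\log\log$ factor in the second term. The optimal total cost of learning is of order $\varepsilon^{-1/2}$, and the optimal regret over $T$ episodes is of order $T^{1/3}$. Earlier guarantees based on single cost evaluations require $\widetilde{\mathcal O}(1/\varepsilon^2)$ of them, or $\widetilde{\mathcal O}(1/\varepsilon)$ when a state is also observed.

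## 1. Introduction

The Linear Quadratic Regulator (LQR) is the standard test case for learning a controller from cost evaluations. In the most restrictive feedback model, called one-point feedback, the learner submits a linear policy and receives the cost of one rollout. The randomness of the rollout is neither seen nor reused.

Fazel et al. [1] proved that policy gradient methods converge globally in this model. Malik et al. [2] obtained an $\varepsilon$-optimal policy from $\widetilde{\mathcal O}(1/\varepsilon^2)$ one-point evaluations, and from $\widetilde{\mathcal O}(1/\varepsilon)$ two-point evaluations, in which two policies share an initial state. They conjectured that these rates are sharp and asked for lower bounds. The two-point rate was later reduced to $\mathcal O(\log(1/\varepsilon))$ [3], using the cancellation of noise that a shared initial state provides.

Our starting point is the work of Neshaei Moghaddam, Olshevsky and Gharesifard [4], who ask what can be achieved without sharing randomness. They reach $\widetilde{\mathcal O}(1/\varepsilon)$ evaluations by perturbing the input at one random time and observing the state at that time. Rates of the same order are known for other policy gradient methods with richer feedback [5, 6]. One might expect $1/\varepsilon$ to be the limit. It is the optimal rate for noisy zero-order minimization of a quadratic [7], and the rate approached by methods that use higher-order smoothness [8].

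We show that it is not the limit when the system is controllable, as assumed in [4], and the cost weights are known. The noise in an evaluation is proportional to the cost, and the cost has a pole on the boundary of the set of stable policies. A few evaluations therefore give the distance to this boundary up to a constant factor, however small that distance is. The main work is to prove that the boundary reveals the system. We prove this globally and to first order, and we show that the boundary can be learned from polynomially many experiments even though the set it encloses is not convex.

Several ideas have precedents. Tuning a controller at the edge of stability goes back to Ziegler and Nichols [9]. When states are observed, dynamics near a unit root can be estimated unusually fast [10, 11]. The schedule in Section 5, which doubles the sensitivity of the experiment in each round, is analogous to phase estimation [12]. We also use the simplex of Fam and Meditch [13], a quantitative form of Heymann's lemma [14], and the perturbation introduced by Simchowitz and Foster [15] for lower bounds.

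Unlike the methods of [1–6], our algorithms form an estimate of the dynamics and use the cost weights. Appendix A shows that order $1/\varepsilon$ evaluations can be necessary if the weights are unknown or if controllability fails.

## 2. Problem statement

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the 2-norm, the Frobenius norm and the spectral radius. The symbols $c,c_0,c_1,\dots$ denote universal constants.

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t,\qquad \mathcal C_\theta(K;x_0)=\sum_{t\ge0}\gamma^t\,x_t^\top W_Kx_t\in[0,\infty],$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $W_K=Q+K^\top RK$. The plant $\theta=[A\ B]$ is unknown and has $d=n(n+m)$ entries. The weights are known and scaled so that $Q,R\succeq I$. Replacing $\theta$ by $\sqrt\gamma\,\theta$ removes the discount factor, so we take $\gamma=1$.

An **evaluation** of $K$ returns $\mathcal C_\theta(K;x_0)$ for a fresh, unobserved $x_0\sim\mathcal D$. We assume
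$$\mathbb E x_0=0,\qquad \mathbb E x_0x_0^\top=I,\qquad \mathbb E(v^\top x_0)^4\le\nu\|v\|^4\ \text{ for all }v.$$
This covers the Gaussian distribution and the bounded distributions of [2, 4]. Additive noise is treated in Appendix B.

A policy is *stable* if $F=A-BK$ has $\rho(F)<1$. In that case $\mathcal C_\theta(K;x_0)=x_0^\top Px_0$, where $P=W_K+F^\top PF$, and the expected cost is $\mathcal C_\theta(K)=\operatorname{tr}P$. For every policy,
$$\mathcal C_\theta(K)\ge\sum_{t\ge0}\rho(F)^{2t}.\tag{2.1}$$
Let $K_\theta^*$ be the optimal policy and $\Delta_\theta(K)=\mathcal C_\theta(K)-\mathcal C_\theta(K^*_\theta)$. We seek an $\varepsilon$-optimal policy, meaning $\Delta_\theta(K)\le\varepsilon$. The plants $\theta$ and $-\theta$ produce identical evaluations and have the same optimal policy.

As in [1–4], a stable policy $K_0$ is given. The learner also knows a number $M\ge\max\{2,m,\|R\|\}$ such that the plant lies in
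$$\Theta_M=\{\theta:\ \|\theta\|\le M,\ \ \mathcal C_\theta(K_0)\le M,\ \text{ every }\theta'\text{ with }\|\theta'-\theta\|<1/M\text{ is controllable}\}.$$
Every controllable plant stabilized by $K_0$ is interior to some $\Theta_M$. The cost bound implies that $n$, $\|Q\|$ and $\|K_0\|_F^2$ are at most $M$. The set $\Theta_M$ is compact, by (2.2) below.

Section 3 contains the two identifiability results, Propositions 3.1 and 3.2. Section 4 gives an algorithm that may evaluate unstable policies, and Section 5 gives one that does not. Section 6 proves the lower bounds.

### 2.1. Regularity properties

The cost is only locally Lipschitz in the plant, but its reciprocal is globally Lipschitz.

**Lemma 2.1.** *Let $K$ be stable for $\theta$, with $F$ and $P$ as above. Suppose $(F'-F)^\top(F'-F)\preceq h^2W_K$ and $a:=3h\,\mathcal C_\theta(K)<1$. Then $\rho(F')^2\le1-(1-a)/\mathcal C_\theta(K)$, and the solution of $P'=W_K+F'^\top P'F'$ satisfies*
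$$(1-a)P'\preceq P\preceq(1+a)P'.$$
*Moreover, for all $\theta,\theta',K$, with the convention $1/\infty=0$,*
$$\left|1/\mathcal C_\theta(K)-1/\mathcal C_{\theta'}(K)\right|\le3\|\theta-\theta'\|.\tag{2.2}$$

*Proof.* Put $\mathcal C=\mathcal C_\theta(K)\ge1$ and $\|x\|_P^2=x^\top Px$. Since $P\preceq\mathcal CI\preceq\mathcal CW_K$,
$$\|Fx\|_P^2\le\mathcal C\,x^\top W_Kx,\qquad\|(F'-F)x\|_P^2\le h^2\mathcal C\,x^\top W_Kx.$$
So $\|F'x\|_P^2$ and $\|Fx\|_P^2$ differ by at most $(2h+h^2)\mathcal C\,x^\top W_Kx\le a\,x^\top W_Kx$. Hence
$$(1-a)W_K\preceq P-F'^\top PF'\preceq(1+a)W_K.$$
The left inequality bounds $\rho(F')$, and summing along the powers of $F'$ compares $P$ with $P'$.

For $F'=A'-B'K$ we may take $h=\|\theta-\theta'\|$, because $I+K^\top K\preceq W_K$. If either cost in (2.2) is below $1/(3h)$, taking traces gives (2.2). Otherwise both reciprocals lie in $[0,3h]$. ∎

The next facts are standard. Explicit versions of the quadratic bound appear in [15, 16].

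**Lemma 2.2.** *On controllable plants, $K^*_\theta$ is analytic in $\theta$ and $\Delta_\theta(K)\ge\|K-K_\theta^*\|_F^2$. If $\theta\in\Theta_M$ and $h=\|\hat\theta-\theta\|\le1/(12M)$, then*
$$\Delta_\theta(K^*_{\hat\theta})\le\min\{12M^2h,\ \kappa_0h^2\},$$
*where $\kappa_0$ depends only on $(M,Q,R,K_0)$.*

*Proof.* The derivative of the Riccati equation at its stabilizing solution is the invertible map $X\mapsto X-F^\top XF$. The implicit function theorem gives analyticity. For stable $K$, the cost difference identity [1] reads
$$\Delta_\theta(K)=\mathbb E\sum_t x_t^\top(K-K^*_\theta)^\top(R+B^\top P^*B)(K-K_\theta^*)x_t,$$
where $P^*$ is the Riccati solution. Its first term gives the lower bound.

Using (2.2) twice,
$$1/\mathcal C_\theta(K^*_{\hat\theta})\ge1/\mathcal C_{\hat\theta}(K_\theta^*)-3h\ge1/\mathcal C_\theta(K_\theta^*)-6h,$$
which gives the bound $12M^2h$. Thus $\Delta_\theta(K_{\hat\theta}^*)$ is finite and analytic near the compact set of pairs considered. It is nonnegative and vanishes at $\hat\theta=\theta$, so Taylor's theorem gives the quadratic bound. ∎

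**Lemma 2.3.** *(a) If $K$ is stable, $\mathcal O(\nu\tau^{-2}\log(1/\delta))$ evaluations estimate $\mathcal C_\theta(K)$ within relative error $\tau$, with probability at least $1-\delta$.*

*(b) If $K$ is unstable, an evaluation is infinite with probability at least $1/\nu$, and almost surely if $\mathcal D$ has a density.*

*Proof.* Diagonalizing $P$ and applying Minkowski's inequality gives $\mathbb E(x_0^\top Px_0)^2\le\nu(\operatorname{tr}P)^2$. The median-of-means estimator then proves (a). In (b), the initial states of finite cost form a proper subspace. For a unit vector $v$ orthogonal to it, Cauchy–Schwarz gives $\mathbb P(v^\top x_0\ne0)\ge1/\nu$. ∎

We can now summarize the results.

**Theorem 2.1 (Informal statement of the main result).** *Fix a constant success probability.*

1. *If $\mathcal D$ has a density, an $\varepsilon$-optimal policy can be found from $\operatorname{poly}(n,m)\log(M/\varepsilon)$ evaluations.*
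2. *Suppose every evaluated policy must be stable with cost at most $L$, where $L$ exceeds a threshold independent of $\varepsilon$. Then order $\frac1{\varepsilon L^2}+\log\frac1\varepsilon\log\log\frac1\varepsilon$ evaluations suffice.*
3. *Using only stable policies, learning is possible at total cost $\mathcal O(\varepsilon^{-1/2})$, and with regret $\mathcal O(T^{1/3})$ over $T$ episodes.*

*For Gaussian and other smooth $\mathcal D$, the dependence on $\varepsilon$, $L$ and $T$ is optimal on every open set of plants, except possibly for the $\log\log$ factor.*

The precise statements are Theorems 4.1, 5.1 and 6.1 and Corollary 5.1.

## 3. The set of stable policies

A *slice* is a family of policies $K_1+uk^\top$ with $k\in\mathbb R^n$. Put $F=A-BK_1$ and $b=Bu$. The *chart* of the slice is the map $\chi(k)=\det(zI-F+bk^\top)$. It takes values in the affine space $\mathcal M$ of real monic polynomials of degree $n$, and
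$$\chi(k)-\chi(0)=k^\top\operatorname{adj}(zI-F)\,b=\chi(0)\sum_{j\ge0}k^\top F^jb\,z^{-j-1}.\tag{3.1}$$
So $\chi$ is affine. In monomial coordinates, its linear part is a unit triangular matrix times the transpose of $\operatorname{Ctr}(F,b)=[b,Fb,\dots,F^{n-1}b]$. We call the slice *controllable* if this matrix is invertible.

By (3.1), the vectors $b,Fb,\dots,F^nb$ are polynomials of degree at most $n+1$ in the coefficients of $\chi$. A controllable pair is therefore recovered from its chart by
$$F=[Fb,\dots,F^nb]\operatorname{Ctr}(F,b)^{-1}.\tag{3.2}$$

The following quantitative form of Heymann's lemma [14] shows in particular that generic slices are controllable.

**Lemma 3.1.** *For $\theta\in\Theta_M$ there are $K_1$ and $u$, with entries in $[-M,M]$, such that $|\det\operatorname{Ctr}(A-BK_1,Bu)|\ge M^{-2n^2}$.*

*Proof.* Take a unit vector $u$ with $\|Bu\|=\|B\|\ge1/M$, and set $e_1=Bu/\|Bu\|$. Suppose that for some $j<n$ we have orthonormal $e_1,\dots,e_j$ and vectors $\|w_i\|\le1$ with $Ae_i-Bw_i\in\operatorname{span}(e_1,\dots,e_{i+1})$ for $i<j$.

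Let $\Pi$ project onto the orthogonal complement of $e_1,\dots,e_j$. Let $w_j$ maximize $\|\Pi(Ae_j-Bw)\|$ over $\|w\|\le1$, and call the maximum $h$. Comparing $w$ with $-w$ gives $\|\Pi B\|\le h$ and $\|\Pi Ae_j\|\le h$. Also $\|\Pi Ae_i\|=\|\Pi Bw_i\|\le h$ for $i<j$.

The pair $(A-\Pi A(I-\Pi),\,B-\Pi B)$ is uncontrollable and lies within $\sqrt n\,h$ of $\theta$. Hence $h\ge M^{-2}$, and we set $e_{j+1}=\Pi(Ae_j-Bw_j)/h$.

Finally let $K_1e_j=w_j$ for $j<n$ and $K_1e_n=0$. In this basis $A-BK_1$ is upper Hessenberg with subdiagonal entries at least $M^{-2}$. The controllability matrix is triangular, and its $j$th diagonal entry is at least $M^{-2j}$. ∎

Let $\mathcal S\subset\mathcal M$ be the set of polynomials with all roots in the open unit disk. It is connected, because $p^{(r)}(z)=r^np(z/r)$, $0\le r\le1$, joins $z^n$ to $p$ inside $\mathcal S$. The stable part of a slice is $\chi^{-1}(\mathcal S)$.

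We use the basis $v_j=(z-1)^j(z+1)^{n-j}$, $0\le j\le n$. For $p=\sum p_jv_j$, put $\|p\|_1=\sum|p_j|$ and $\tilde p(s)=\sum p_js^j$. Then
$$p(z)=(z+1)^n\,\tilde p\Big(\frac{z-1}{z+1}\Big),$$
and $p\in\mathcal M$ exactly when $\sum p_j=1$. The change of basis to monomials and its inverse have norm $2^{\mathcal O(n)}$. Let $v_{ij}=(v_i+v_j)/2$.

Call a permutation of $\{0,\dots,n\}$ a *symmetry* if it preserves the relation $|i-j|\le2$. It acts linearly on polynomials by permuting the $v_j$. The reversal $j\mapsto n-j$ acts as $p(z)\mapsto(-1)^np(-z)$, so it turns the chart of $(F,b)$ into the chart of $(-F,-b)$. A symmetry other than the identity and the reversal is called *exotic*.

**Lemma 3.2.**

*(a) [13] The closed convex hull of $\mathcal S$ is the simplex with vertices $v_0,\dots,v_n$.*

*(b) If $|i-j|\le2$, then $v_{ij}\in\overline{\mathcal S}$. Otherwise $v_{ij}$ is at $\|\cdot\|_1$-distance at least $4^{-n}$ from $\mathcal S$.*

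*(c) Exotic symmetries exist only for $n\in\{2,3\}$. For $n=3$ they are the transpositions $(0\,3)$ and $(1\,2)$.*

*Proof.* (a) If $p\in\mathcal S$, then $\tilde p$ has degree $n$ and all its roots lie in the open left half-plane. Its coefficients are therefore positive. Also, each $v_j$ lies in $\overline{\mathcal S}$.

(b) Let $\ell=|i-j|$. If $\ell\le2$, all roots of $s^i+s^j$ lie in the closed left half-plane. If $\ell\ge3$, the root $e^{\mathrm i\pi/\ell}$ gives a root $z_0$ of $v_{ij}$ with $|z_0|=\cot(\pi/2\ell)\ge\sqrt3$. For $p\in\mathcal S$,
$$(|z_0|-1)^n\le|p(z_0)|\le\|p-v_{ij}\|_1(|z_0|+1)^n,$$
and $(\sqrt3-1)/(\sqrt3+1)>1/4$.

(c) Let $n\ge4$, and consider the graph joining $i$ and $j$ when $0<|i-j|\le2$. Only $0$ and $n$ have degree two, so after a reversal we may assume $0$ is fixed. Its neighbors $1$ and $2$ have degrees three and four, so they are fixed. Since $j+2$ is the only neighbor of $j$ outside $\{0,\dots,j+1\}$, all vertices are fixed by induction. The cases $n\le3$ follow by inspection. ∎

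For $n=2$ and $n=3$, the Routh–Hurwitz criterion describes $\mathcal S$ by positivity of the coordinates, together with $p_1p_2>p_0p_3$ when $n=3$. So exotic symmetries do preserve $\mathcal S$. They can be detected from the size of the cost. Let $q_t\in\mathcal M$ have coordinates proportional to $(t,1,t)$ if $n=2$, and to $(t^2,1,t,1)$ if $n=3$.

**Lemma 3.3.** *Let $n\in\{2,3\}$ and $0<t\le1/4$. Consider a controllable slice with $\chi(0)\in\mathcal S$. Let $\Gamma\ge2$ bound the norms of $Q,R,K_1,u,F,b$ and the Lipschitz constant of $\chi^{-1}$. Suppose $\|\chi(k)-\pi q_t\|_1\le t^4$ for a symmetry $\pi$. Then, up to a factor $\Gamma^{\mathcal O(1)}$, the cost $\mathcal C_\theta(K_1+uk^\top)$ equals $t^{-n}$ if $\pi$ is exotic and $t^{1-n}$ otherwise.*

*Proof.* Let $p=\chi(k)$ and $K=K_1+uk^\top$. The coordinates of $p$ are within constant factors of those of $\pi q_t$, and for $n=3$ the quantity $p_1p_2-p_0p_3$ is positive and of order $t$. Thus $p\in\mathcal S$ and $\|k\|\le2\Gamma$.

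By Parseval's identity, $\mathcal C_\theta(K)$ is the mean over the unit circle of
$$\|W_K^{1/2}\operatorname{adj}(zI-F+bk^\top)\|_F^2\,/\,|p(z)|^2.$$
The numerator is at most $\Gamma^{\mathcal O(1)}$. For a lower bound, choose $k'$ such that $\chi(k+k')-\chi(k)$ is the constant polynomial $1$. Then $\|k'\|\le\Gamma$, and (3.1) gives $k'^\top\operatorname{adj}(zI-F+bk^\top)b=1$. So the numerator is at least $\Gamma^{-4}$.

By the classical integral tables [17], the mean of $|p|^{-2}$ is
$$\frac{p_0+p_2}{16\,p_0p_1p_2}\quad(n=2),\qquad\frac{p_0p_1+2p_0p_3+p_2p_3}{64\,p_0p_3(p_1p_2-p_0p_3)}\quad(n=3).$$
Both expressions are invariant under reversal and have order $t^{1-n}$ near $q_t$. Up to reversal and normalization, the exotic images of $q_t$ are $(1,t,t)$ and $(t^2,t,1,1)$, where the order is $t^{-n}$. ∎

**Proposition 3.1.** *Let $\theta,\theta'\in\Theta_M$. If $\mathcal C_\theta$ and $\mathcal C_{\theta'}$ are finite and equal on a nonempty open set, then $\theta'=\pm\theta$. If $n\notin\{2,3\}$, the same conclusion holds whenever the two plants have the same stable policies.*

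*Proof.* Choose $K_1$ in the open set and a basis $u_1,\dots,u_m$ of $\mathbb R^m$. By Lemma 3.1, a generic choice makes all $m$ slices controllable for both plants, with $F=A-BK_1\ne0$.

Fix one slice, with charts $\chi,\chi'$ and stable parts $\mathcal K,\mathcal K'$. The two costs are given by rational functions of $k$ that agree near $0$, so they agree on $\mathcal K\cap\mathcal K'$. If $\mathcal K\not\subset\mathcal K'$, connectedness gives a point of $\mathcal K\cap\partial\mathcal K'$. Near that point one cost is bounded and the other is unbounded by (2.1), a contradiction. Exchanging roles gives $\mathcal K=\mathcal K'$.

The affine bijection $\chi\circ\chi'^{-1}$ therefore preserves $\mathcal S$. By Lemma 3.2(a) it permutes the $v_j$, and by (b) it is a symmetry. It is not exotic, by (c) or by Lemma 3.3 at $k=\chi'^{-1}(q_t)$ as $t\to0$.

Now (3.2) gives $(F',B'u_i)=\pm(F,Bu_i)$ for each $i$. The signs agree because $F\ne0$, so $\theta'=\pm\theta$. For $n\notin\{2,3\}$, the last two paragraphs used only $\mathcal K=\mathcal K'$. ∎

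Sharp rates require a first-order version of this result. Call $K$ a *regular boundary policy* if $A-BK$ has on the unit circle either one simple real eigenvalue or one simple nonreal conjugate pair, and all other eigenvalues lie strictly inside. Near such a point, $\rho(A-BK)$ is analytic in $(\theta,K)$.

**Proposition 3.2.** *Every $\theta\in\Theta_M$ has $d$ regular boundary policies at which $\nabla_K\rho\ne0$ and the $d$ gradients $\nabla_\theta\rho$ are linearly independent.*

*Proof.* Take controllable slices with a common $K_1$ and a basis $u_1,\dots,u_m$. At a regular boundary policy on such a slice we have $\nabla_K\rho\ne0$, since the curve $\chi^{-1}(p^{(r)})$ has spectral radius $r$. It suffices to show that a direction $\dot\theta$ annihilating $\nabla_\theta\rho$ at all these policies is zero.

Fix a slice, and let $\dot\chi$ be the derivative of its chart along $\dot\theta$. The affine map $\dot\chi\circ\chi^{-1}$ extends to a linear map $X$ on polynomials of degree at most $n$. Its values have degree less than $n$, so its matrix $(X_{lj})$ in the basis $(v_j)$ has zero column sums. We show that $X$ is diagonal, and hence zero.

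*Real roots.* A simple root $\lambda$ of $p$ moves with velocity $-(Xp)(\lambda)/p'(\lambda)$. So $(Xp)(1)=0$ for every regular boundary polynomial with $p(1)=0$. The positive multiples of these polynomials form an open subset of the hyperplane $p_0=0$. Arguing in the same way at $-1$, we obtain
$$X_{0j}=0\ \ (j\ne0),\qquad X_{nj}=0\ \ (j\ne n).\tag{3.3}$$
This settles $n=1$.

*Complex roots.* Let $n\ge2$ and $\omega>0$. Take $\tilde p(s)=f(s/\omega)$ with $f=(s^2+1)q$, where $q$ has degree $n-2$ and all its roots in the open left half-plane. The root $\mathrm i\omega$ must move along the imaginary axis. Since $\omega\tilde p'(\mathrm i\omega)=2\mathrm i\,q(\mathrm i)$, this means
$$\operatorname{Re}\Big[\overline{\mathrm i\,q(\mathrm i)}\sum_{l,j}X_{lj}f_j\,\omega^{l-j}\,\mathrm i^l\Big]=0,$$
where $f_j$ and $q_j$ denote monomial coefficients. This holds on an open set of $(\omega,q)$, so it holds identically.

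Fix an integer $e\ne0$. Put $a_j=X_{j+e,j}$, taken to be zero when $j+e$ is out of range, and put $y_j=a_j-a_{j+2}$. Since $f_j=q_j+q_{j-2}$, the coefficient of $\omega^e$ gives
$$\operatorname{Re}\Big[\mathrm i^{\,e-1}\sum_{j,l=0}^{n-2}y_j\,q_jq_l\,\mathrm i^{\,j-l}\Big]=0\qquad\text{for all real }q.$$
If $e$ is odd, the coefficient of $q_j^2$ gives $y_j=0$. If $e$ is even, the coefficient of $q_jq_{j+1}$ gives $y_j=y_{j+1}$.

Suppose $e>0$. By (3.3), $a_j=0$ for $j\ge n-e$. So $a_n=a_{n-1}=0$, and for even $e$ also $y_{n-2}=0$. In both cases all $y_j$ vanish, and then all $a_j$ vanish. For $e<0$, use instead that $a_j=0$ for $j\le|e|$.

Thus $X=0$ and $\dot\chi=0$. By (3.2), $\dot A-\dot BK_1=0$ and $\dot Bu_i=0$ for every $i$, so $\dot\theta=0$. ∎

## 4. Learning from stability tests

By Lemma 2.3(b), an evaluation can serve as a test of stability. We now learn the chart $\chi_*$ of a slice from membership tests for $\mathcal K_*=\chi_*^{-1}(\mathcal S)$.

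The algorithm selects the consistent hypothesis with the largest simplex and tests points near its vertices. If these points are stable, a comparison of volumes shows that the two simplices nearly coincide. If not, the algorithm finds a piece of the boundary that it has not yet learned. There are only three such pieces.

Let $n\ge2$ and $\Gamma\ge2^n$. Let $\mathcal H$ be the compact set of affine bijections $\chi:\mathbb R^n\to\mathcal M$ such that $\chi$ and $\chi^{-1}$ are $\Gamma$-Lipschitz and the roots of $\chi(0)$ have modulus at most $1-1/\Gamma$. We write $\det\chi$ for the determinant of the linear part. Fix $0<\eta\le\Gamma^{-c_0}$. The algorithm and its analysis use three objects.

*A boundary equation.* For $p\in\mathcal M$ with roots $\lambda_i$, let $\Phi(p)=\prod_{i\le j}(1-\lambda_i\lambda_j)$. This is symmetric and has degree $n+1$ in each root, so it is a polynomial of degree at most $n+1$ in the coefficients of $p$. It vanishes on $\partial\mathcal S$.

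*Three faces.* Every element of $\partial\mathcal S$ has one of the forms $(z-1)q$, $(z+1)q$ or $(z^2-2az+1)q$, with $q$ monic. In each case the free parameters lie in $I=[-2^n,2^n]^{n-1}$. So $\partial\mathcal K_*$ is covered by three sets $\psi_l(I)$, which we call faces, where $\psi_1,\psi_2,\psi_3$ are polynomial maps of degree at most two.

*Test paths.* Let $\mathcal T=\{v_{ij}:|i-j|\le2\}$. This set has $3n$ elements and includes the vertices. For $p\in\mathcal T$, contract $\chi(0)$ to $z^n$ by scaling its roots, and then expand $z^n$ to $p^{(1-\eta)}$. Pulling back by $\chi$ gives a path $\xi_p:[0,1]\to\mathbb R^n$ with $\xi_p(0)=0$. All roots along it have modulus at most $1-\eta$, so
$$|\Phi(\chi(\xi_p(t)))|\ge\eta^{n^2}=:4\alpha.\tag{4.1}$$

All faces and paths, with their unit neighborhoods, lie in a ball of radius $\Gamma^{\mathcal O(1)}$. Choose $\Lambda=\Gamma^{c_1n^2}$ to bound the Lipschitz constants of $\psi_l$, of $\xi_p$, and of $\Phi(\chi(k))$ in each of $\chi\in\mathcal H$ and $k$ in that ball. Set
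$$r=\alpha/\Lambda,\qquad\beta=\eta^{c_2n^4},\qquad J=120n^3.$$

> **Algorithm 1: Learning a chart from stability tests**
>
> Start with $\mathcal Y=\emptyset$ and repeat:
>
> 1. Call $\chi\in\mathcal H$ *feasible* if $|\Phi(\chi(y))|\le\beta$ for all $y\in\mathcal Y$. Choose a feasible $\chi$ minimizing $|\det\chi|$.
> 2. Draw $w_1,\dots,w_J$ independently and uniformly from the ball $\|w\|\le r$. Test $\xi_p(1)+w_i$ for all $p\in\mathcal T$ and all $i$.
> 3. If every $p$ has at least one stable test point, return $\chi$.
> 4. Otherwise pick a $p$ with none. For each $i$, bisect along $\xi_p+w_i$ to find $y_i$ within $\beta/\Lambda$ of a point $y_i^*\in\partial\mathcal K_*$ on that path. Add all $y_i$ to $\mathcal Y$.

We use the Remez inequality of Brudnyi and Ganzburg [18]. For a nonzero real polynomial $g$ of degree at most $\ell$ and a convex body $V\subset\mathbb R^N$,
$$\operatorname{vol}\{x\in V:|g(x)|\le a\}\le4N\operatorname{vol}(V)\Big(\frac a{\sup_V|g|}\Big)^{1/\ell}.\tag{4.2}$$

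**Proposition 4.1.** *Suppose $\chi_*\in\mathcal H$ and $c_0,c_2$ are large enough. With probability at least $1-\eta$, Algorithm 1 stops within four rounds and $\mathcal O(n^7\log(1/\eta))$ tests. Its output satisfies, for some symmetry $\pi$,*
$$\|\chi_*(\chi^{-1}(v_j))-v_{\pi(j)}\|_1\le\sqrt\eta\qquad(0\le j\le n).\tag{4.3}$$

*Proof.* We have $|\Phi(\chi_*(0))|\ge4\alpha$, so $\Phi\circ\chi_*$ has no zero in the ball $\|w\|\le r$. That ball is therefore contained in $\mathcal K_*$, and the paths in step 4 start at stable points. Each bisection takes $\mathcal O(\log(\Lambda^2/\beta))=\mathcal O(n^4\log(1/\eta))$ tests. The chart $\chi_*$ is always feasible, because $\Phi(\chi_*(y_i^*))=0$.

*Number of rounds.* Say that $\chi'$ *misses* face $l$ if $\sup_I|\Phi\circ\chi'\circ\psi_l|\ge3\alpha$. Call a face *settled* if no feasible hypothesis misses it. A settled face remains settled.

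Suppose a round reaches step 4. By (4.1) and the choice of $r$, we have $|\Phi(\chi(y_i^*))|\ge3\alpha$. So every face containing some $y_i^*$ was unsettled at the start of the round. One of these faces, say $l$, contains $y_i^*$ for at least $J/3$ indices. We claim that it becomes settled, outside an event of conditional probability $\eta/3$.

Fix a $(\beta/\Lambda)$-net of $\mathcal H$ with at most $\beta^{-3n^2}$ elements. Suppose some $\chi'$ misses face $l$ and remains feasible. Its neighbor $\chi''$ in the net satisfies
$$\sup_I|\Phi\circ\chi''\circ\psi_l|\ge2\alpha,\qquad|\Phi(\chi''(y_i^*))|\le3\beta\ \text{ for all }i.$$
Let $E=\{x\in I:|\Phi(\chi''(\psi_l(x)))|\le3\beta\}$. Then at least $J/3$ of the $w_i$ belong to
$$Z=\{\psi_l(x)-\xi_p(t):x\in E,\ t\in[0,1]\}.$$

For each fixed triple $(\chi'',l,p)$, the set $Z$ is determined before the $w_i$ are drawn. It is a $2\Lambda$-Lipschitz image of $E\times[0,1]$, so $\operatorname{vol}Z\le(2\Lambda)^n\operatorname{vol}E$. The polynomial defining $E$ has degree at most $2n+2\le3n$. By (4.2),
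$$\mathbb P(w_i\in Z)\le\eta^{-\mathcal O(n^3)}\beta^{1/(3n)}\le\beta^{1/(4n)}$$
when $c_2$ is large. A union bound over triples and subsets of indices bounds the exceptional probability by
$$9n\,\beta^{-3n^2}\,2^J\beta^{J/(12n)}\le\eta/3.$$
This proves the claim. After three such rounds all faces are settled, and step 4 cannot be reached again.

*Accuracy.* Let $\chi$ be the output. Regard $\Psi=\chi_*\circ\chi^{-1}$ as a matrix in the basis $(v_j)$. Its columns sum to one, so its determinant equals that of its linear part. Since $\chi_*$ is feasible,
$$|\det\Psi|=|\det\chi_*|/|\det\chi|\ge1.$$
By step 3, for each $p\in\mathcal T$ the polynomial $\Psi p$ is within $\zeta=\Gamma^{\mathcal O(1)}\eta$ of $\mathcal S$. By Lemma 3.2(a), column $j$ of $\Psi$ is then within $\zeta$, in $\ell_1$, of a probability vector $\mu_j$.

Hadamard's inequality gives $1\le(\|\mu_j\|_2+\zeta)(1+\zeta)^n$. Hence
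$$\max_i(\mu_j)_i\ge\|\mu_j\|_2^2\ge1-2(n+1)\zeta.$$
So $\Psi v_j$ is within $(4n+5)\zeta$ of some vertex $v_{\pi(j)}$, and $(4n+5)\zeta\le\sqrt\eta$ when $c_0$ is large.

The map $\pi$ is injective, since otherwise subtracting two columns would give $|\det\Psi|\le2\sqrt\eta(1+\zeta)^n<1$. If $|i-j|\le2$, then $v_{\pi(i)\pi(j)}$ is within $\sqrt\eta+\zeta<4^{-n}$ of $\mathcal S$. By Lemma 3.2(b), $\pi$ is a symmetry. ∎

For $n=1$, the set $\mathcal K_*$ is an interval with endpoints $\chi_*^{-1}(v_0)$ and $\chi_*^{-1}(v_1)$, and two bisections give (4.3). We can now state the first main theorem.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/2)$, and suppose $\mathcal D$ has a density. There is an algorithm that uses at most*
$$N=\mathcal O\Big(mn^7\log\frac1\varepsilon\Big)+\operatorname{poly}(n,m)\log\frac M\delta$$
*stability tests, each consisting of one evaluation. If $n\in\{2,3\}$, it uses $\mathcal O(m\nu\log(m/\delta))$ further evaluations. For every $\theta\in\Theta_M$, with probability at least $1-\delta$, it returns $\hat\theta$ such that*
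$$\min_\pm\|\hat\theta\mp\theta\|\le\frac{\varepsilon}{12M^2}\qquad\text{and}\qquad\Delta_\theta(K^*_{\hat\theta})\le\varepsilon.$$
*The implied constants and the polynomial are universal.*

*Proof.* Call a quantity *moderate* if it is at most $(M/\delta)^{\operatorname{poly}(n,m)}$ for a universal polynomial.

Draw the entries of $K_1-K_0$ uniformly from $[-\frac1{6M^3},\frac1{6M^3}]$, and those of $U=[u_1,\dots,u_m]$ uniformly from $[-1,1]$. Put $F=A-BK_1$. Since $\|B(K_1-K_0)\|\le1/(6M)$, Lemma 2.1 gives $\rho(F)^2\le1-1/(2M)$.

Consider $\det\operatorname{Ctr}(F,Bu_i)$, $\det U$ and $\|F\|_F^2$ as polynomials in $(K_1,U)$. Their degrees are at most $n^2+m$. Each has maximum modulus at least $M^{-2n^2}$ on the cube $[-M,M]^{mn+m^2}$, by Lemma 3.1 and $\|B\|\ge1/M$. Our sampling density relative to the uniform distribution on this cube is moderate. By (4.2), with probability at least $1-\delta/3$, all these polynomials have moderate reciprocals.

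On this event, the $m$ charts lie in $\mathcal H$ for a known moderate $\Gamma$, which we take large enough for Lemma 3.3 as well. Run Algorithm 1 on each slice with $\eta=(\varepsilon/\Gamma')^2$, where $\Gamma'$ is a sufficiently large moderate number. All runs succeed with probability at least $1-\delta/3$.

Suppose $n\in\{2,3\}$. On each slice and for each symmetry $\sigma$, estimate the cost at $k=\chi^{-1}(\sigma^{-1}q_t)$ within a factor of two, where $t=\Gamma^{-c}$. By (4.3), the true polynomial there is within $\sqrt\eta\le t^4$ of $\pi\sigma^{-1}q_t$. For large $c$, Lemma 3.3 shows that the smallest estimate occurs at a $\sigma$ for which $\pi\sigma^{-1}$ is not exotic. Replace $\chi$ by $\sigma\chi$. By Lemma 2.3(a), this step fails with probability at most $\delta/3$.

For every $n$, we now know each chart up to reversal, with error at most a moderate multiple of $\sqrt\eta$. By (3.1), (3.2) and the lower bound on $|\det\operatorname{Ctr}|$, we obtain each $\pm(F,Bu_i)$ with error of the same form. Since $1/\|F\|_F$ is moderate, comparing the estimates of $F$ aligns the signs.

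Finally, $B=[Bu_1,\dots,Bu_m]U^{-1}$ and $A=F+BK_1$. These steps multiply the error by a moderate factor, so a suitable $\Gamma'$ gives the stated accuracy. Lemma 2.2 completes the proof. ∎

**Remark 4.1.** If $\mathcal D$ has no density, repeat each test $\mathcal O(\nu\log(N/\delta))$ times, as Lemma 2.3(b) allows. The exact weights are needed only to compute $K^*_{\hat\theta}$ at the end. For $n\notin\{2,3\}$, the algorithm reads one bit per experiment, namely whether the cost is finite.

## 5. Learning with stable policies only

We now approach the boundary from the inside. The first step is to show that the reciprocal cost continues analytically across a regular boundary point.

**Lemma 5.1.** *Let $\bar K$ be a regular boundary policy for $\bar\theta$. Near $(\bar\theta,\bar K)$ there is an analytic function $g$ with $1/\mathcal C_\theta(K)=\max\{g(\theta,K),0\}$. At $(\bar\theta,\bar K)$ we have $g=0$, and $\nabla g$ is a negative multiple of $\nabla\rho$.*

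*Proof.* Consider a nonreal dominant eigenvalue $\lambda$ of $F=A-BK$, with spectral projection $\Pi$. Put $\Pi_0=I-\Pi-\bar\Pi$ and $F_0=F\Pi_0$. These depend analytically on $(\theta,K)$, we have $\rho(F_0)<1$, and
$$F^t=\lambda^t\Pi+\bar\lambda^t\bar\Pi+F_0^t\Pi_0.$$
For $|\lambda|<1$, expanding $\mathcal C_\theta(K)=\sum_t\|W_K^{1/2}F^t\|_F^2$ gives
$$\mathcal C_\theta(K)=\frac{a_0}{1-\rho^2}+a_1,\qquad a_0=2\|W_K^{1/2}\Pi\|_F^2>0.$$
The term $a_1$ consists of geometric series with ratios $\lambda^2$, $\lambda F_0$, their conjugates, and $F_0\otimes F_0$. None of these has eigenvalue one at $(\bar\theta,\bar K)$, so $a_1$ extends analytically. Take $g=(1-\rho^2)/(a_0+(1-\rho^2)a_1)$. For real $\lambda$, omit the conjugate term from the expansion of $F^t$ and the factor two from $a_0$. ∎

**Lemma 5.2.** *For each $\bar\theta\in\Theta_M$ there are an invertible $d\times d$ matrix $G$ with rows $G_i$, a number $h_0>0$, and policies $K_i(\theta,s)$ for $1\le i\le d$, with the following property. Write $|x|=\|Gx\|_\infty$. If $|\theta-\bar\theta|\le2h_0$, $|\theta'-\bar\theta|\le2h_0$ and $0<s\le3h_0$, and if $3|\theta'-\theta|\le s$, then*
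$$\left|\frac1{\mathcal C_{\theta'}(K_i(\theta,s))}-s-G_i(\theta'-\theta)\right|\le\frac14|\theta'-\theta|.\tag{5.1}$$

*Proof.* Take the policies $\bar K_i$ of Proposition 3.2 and the functions $g_i$ of Lemma 5.1. Let $G_i=\nabla_\theta g_i(\bar\theta,\bar K_i)$. Since $\nabla_Kg_i\ne0$, the implicit function theorem gives continuous maps $K_i(\theta,s)$ with $K_i(\bar\theta,0)=\bar K_i$ and $g_i(\theta,K_i(\theta,s))=s$.

For small $h_0$, the mean value theorem gives (5.1) with $g_i(\theta',K_i(\theta,s))$ in place of the reciprocal cost. This value is at least $s-\frac54|\theta'-\theta|>0$, so it equals the reciprocal cost. ∎

We call these data a *design centered at $\bar\theta$*. Fix finitely many designs whose neighborhoods $\{|\theta-\bar\theta|<h_0/2\}$ cover $\Theta_M$. In the rest of this section, $\kappa$ denotes constants depending only on $(M,Q,R,K_0,\nu)$.

**Lemma 5.3.** *Using $\kappa\log(1/\delta)$ evaluations of policies of cost at most $\kappa$, one can select one of these designs so that, with probability at least $1-\delta/2$, either $\theta$ or $-\theta$ is within $h_0$ of its center in its norm.*

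*Proof.* Choose $r>0$ such that $\|x\|\le r$ implies $|x|\le h_0/2$ for all the designs. By Lemma 2.1, the policies with $\|K-K_0\|\le1/(6M^2)$ are stable for every plant in $\Theta_M$. Their costs are uniformly bounded by compactness.

The pairs in $\Theta_M^2$ with $\min_\pm\|\theta\mp\theta'\|\ge r$ form a compact set. By Proposition 3.1, each such pair has different costs at some policy in this ball. So there are finitely many policies in the ball, and $\sigma>0$, such that the costs of each such pair differ by at least $\sigma$ at one of them.

Estimate these costs within $\sigma/3$, and choose any $\hat\theta\in\Theta_M$ that matches all estimates within $\sigma/3$. Then $\min_\pm\|\hat\theta\mp\theta\|<r$. Select a design whose neighborhood contains $\hat\theta$. ∎

> **Algorithm 2: LQR under a cost limit $L$**
>
> 1. Select a design by Lemma 5.3. Set $\theta_0=\bar\theta$ and $h_k=2^{-k}h_0$. Let $k_*\ge1$ be the first index for which $|x|\le h_{k_*}$ implies $\|x\|\le\min\{\frac1{12M},\sqrt{\varepsilon/\kappa_0}\}$.
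> 2. For $k=0,\dots,k_*-1$:
>    - Set $s_k=\max\{3h_k,\,2/L\}$.
>    - For each $i\le d$, compute an estimate $\widehat{\mathcal C}_i$ of the cost of $K_i(\theta_k,s_k)$, with relative error $\tau_k=h_k/(12s_k)$ and failure probability $\delta_k=\delta/(4d(k_*-k)^2)$.
>    - Set $\theta_{k+1}=\theta_k+G^{-1}\big(1/\widehat{\mathcal C}_i-s_k\big)_{i\le d}$.
> 3. Return $K^*_{\theta_{k_*}}$.

**Theorem 5.1.** *There are $L_0$ and $\kappa$, depending only on $(M,Q,R,K_0,\nu)$, such that the following holds for all $\theta\in\Theta_M$, $L\in[L_0,\infty]$ and $\varepsilon,\delta\in(0,1/10)$. With probability at least $1-\delta$, Algorithm 2 evaluates only stable policies of cost at most $L$ and returns an $\varepsilon$-optimal policy. The number of evaluations satisfies*
$$N\le\kappa\Big(1+\frac1{\varepsilon L^2}\Big)\log\frac1\delta+c\,\nu d\,\log\frac1\varepsilon\,\log\frac{d\log(1/\varepsilon)}\delta,$$
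*and on the same event the evaluated policies $K^{(1)},\dots,K^{(N)}$ satisfy*
$$\sum_{j=1}^N\mathcal C_\theta(K^{(j)})\le\kappa\Big(\frac1{\sqrt\varepsilon}+\frac1{\varepsilon L}\Big)\log\frac1\delta.$$

The coefficient of the term that grows with $\log(1/\varepsilon)$ depends on the plant only through its number of entries $d$.

*Proof.* Take $L_0$ above the costs in Lemma 5.3 and above $2/(3h_0)$ for every design, so that $s_k\le3h_0$. Step 1 fails with probability at most $\delta/2$, and $\sum_kd\,\delta_k<\delta/2$. Assume no failure occurs, and choose the sign of $\theta$ so that $|\theta-\theta_0|\le h_0$.

We show by induction that $|\theta-\theta_k|\le h_k$. This bound gives $|\theta_k-\bar\theta|\le2h_0$, so Lemma 5.2 applies. The true reciprocal costs in round $k$ are then within $\frac54h_k$ of $s_k$, and so lie in $[s_k/2,\,3s_k/2]$. In particular, the policies are stable with cost at most $2/s_k\le L$.

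Each estimated reciprocal has error at most $2\tau_k\cdot\frac32s_k=h_k/4$. Adding the error in (5.1) gives
$$|\theta_{k+1}-\theta|=\max_i\big|1/\widehat{\mathcal C}_i-s_k-G_i(\theta-\theta_k)\big|\le h_k/2.$$
This completes the induction, and the output is $\varepsilon$-optimal by Lemma 2.2.

By Lemma 2.3(a), round $k$ uses $\mathcal O(\nu d(s_k/h_k)^2\log(1/\delta_k))$ evaluations. Their number and their total cost are therefore at most
$$c\nu d\Big(1+\frac1{L^2h_k^2}\Big)\log\frac1{\delta_k}\qquad\text{and}\qquad c\nu d\Big(\frac1{h_k}+\frac1{Lh_k^2}\Big)\log\frac1{\delta_k},$$
respectively. We have $k_*\le\frac12\log_2(1/\varepsilon)+\kappa$ and $1/h_k\le\kappa\,2^{-(k_*-k)}\varepsilon^{-1/2}$. Summing over $k$, and using $\sum_{j\ge1}2^{-j}\log(4dj^2/\delta)=\mathcal O(\log(d/\delta))$, gives both bounds. ∎

Define the regret of $T$ episodes as $\sum_{j\le T}\Delta_\theta(K^{(j)})$.

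**Corollary 5.1.** *For $\delta\in(0,1/10)$ and $T\ge32\log(1/\delta)$, there is an algorithm that, with probability at least $1-\delta$, plays only stable policies and has regret at most $\kappa T^{1/3}\log^{2/3}(1/\delta)$.*

*Proof.* Run Algorithm 2 with $L=\infty$ and $\varepsilon=(\log(1/\delta)/T)^{2/3}$, and play its output in any remaining episodes. The regret is at most $\kappa\varepsilon^{-1/2}\log(1/\delta)+T\varepsilon$. ∎

**Remark 5.1 (The discount factor).** When $\gamma<1$, stability above refers to $\sqrt\gamma\,\theta$. A policy that destabilizes the original plant has discounted cost at least $1/(1-\gamma)$, as observed in [4, Lemma 3.2]. So the limit $L=1/(2(1-\gamma))$ keeps every evaluated policy stable for the original plant.

If $\theta\in\Theta_M$ and $\gamma\ge1/4$, then $\sqrt\gamma\,\theta\in\Theta_{2M}$, so the constants do not depend on $\gamma$. For $\gamma$ near one and constant confidence, the number of evaluations is
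$$\mathcal O\Big(\frac{(1-\gamma)^2}\varepsilon+\log\frac1\varepsilon\log\log\frac1\varepsilon\Big).$$
The bound in [4, Theorem 3.1] contains the factor $(1-\gamma)^{-2}/\varepsilon$ instead.

## 6. Lower bounds

Call $\mathcal D$ *smooth* if $\log\|x_0\|^2$ is independent of the direction $\bar x=x_0/\|x_0\|$ and has an absolutely continuous density $\varphi$ with $\mathcal I=\int\varphi'^2/\varphi<\infty$. The standard Gaussian is smooth, and so are suitable bounded distributions.

We reveal $\bar x$ to the learner, which can only help it. The logarithm of an evaluation is then a sample from $\varphi$ shifted by $\log(\bar x^\top P\bar x)$. Let $H^2$ denote one minus the Hellinger affinity. Two shifts that differ by $a$ satisfy
$$H^2=\tfrac12\int\big(\sqrt{\varphi(y)}-\sqrt{\varphi(y-a)}\big)^2dy\le\mathcal Ia^2/8.\tag{6.1}$$

Fix a nonempty open set $\Omega$ of controllable plants. Constants $\mu,\kappa>0$ in this section depend only on $(\Omega,Q,R,\mathcal D)$.

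Choose $\theta_0=[A\ B]\in\Omega$ with $A\ne0$. Let $K^*$, $P^*$ and $F^*$ be its optimal policy, Riccati solution and closed loop. Optimality means $RK^*=B^\top P^*F^*$. So $F^*=0$ would force $K^*=0$ and then $A=0$. We may therefore choose $E\in\mathbb R^{n\times m}$ with $\|E\|=1$ and $E^\top P^*F^*\ne0$. Following [15], put
$$\theta_t=[A+tEK^*\ \ \ B+tE],\qquad\Delta_t=\Delta_{\theta_t}.$$

**Lemma 6.1.** *There is $t_0>0$ such that, for all $t,t'\in[0,t_0]$ and every $K$, we have $\theta_t\in\Omega$ and*
$$\Delta_t(K)+\Delta_{t'}(K)\ge\mu(t-t')^2.\tag{6.2}$$
*Moreover, the observations from one evaluation of $K$ under $\theta_0$ and $\theta_t$ satisfy, for $t>0$,*
$$H^2\le\kappa t^2\big(\Delta_0(K)+\Delta_0(K)^2\big).\tag{6.3}$$

*Proof.* The closed loop of $K^*$ does not depend on $t$, and $P$ is stationary in $K$ at the optimum. So the Riccati solution has zero derivative at $t=0$. Differentiating the optimality condition gives
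$$(R+B^\top P^*B)\,\tfrac{d}{dt}K^*_{\theta_t}\big|_{t=0}=E^\top P^*F^*\ne0.$$
Together with Lemma 2.2, this proves (6.2) for small $t_0$.

The closed loop of $K$ changes by $-tE(K-K^*)$. By Lemma 2.2 and $W_K\succeq I+K^\top K$, Lemma 2.1 applies with
$$h^2=t^2\min\{\Delta_0(K),\,1+\|K^*\|^2\}.$$
Then $a=3h\,\mathcal C_{\theta_0}(K)$ satisfies $a^2\le\kappa t^2(\Delta_0+\Delta_0^2)$. If $a\le1/2$, the shifts differ by at most $2a$, and (6.1) applies. Otherwise $H^2\le1\le4a^2$. If $K$ is unstable for $\theta_0$, (6.3) is trivial. ∎

**Lemma 6.2.** *Consider any algorithm. Let $\mathcal E$ be an event, determined by its transcript, on which the number of evaluations is bounded and $\sum_j(\Delta_0(K^{(j)})+\Delta_0(K^{(j)})^2)\le\Sigma$. Then*
$$|\mathbb P_0(\mathcal E)-\mathbb P_t(\mathcal E)|\le\kappa t\sqrt\Sigma.$$

*Proof.* Stop the algorithm just before it would exceed either bound. This does not affect $\mathcal E$. By (6.3), the conditional values of $H^2$ now sum to at most $b=\kappa t^2\Sigma$ along every history. We may assume $b<1$.

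By induction on the number of steps, using $(1-H^2)(1-(b-H^2))\ge1-b$, the two transcript laws have affinity at least $1-b$. Their total variation distance is at most $\sqrt{2b}$. ∎

A single evaluation can be very informative when the policy is close to the boundary. The next lemma shows that on average it reveals only a bounded number of binary digits of $t$.

**Lemma 6.3.** *Let $t$ be uniform on an interval $I\subset[0,t_0]$, and fix $K$. An evaluation of $K$ can be supplemented with extra information so that the posterior of $t$ is uniform on a revealed dyadic subinterval $I'\subset I$, with $\mathbb E\log_2(|I|/|I'|)\le\kappa$.*

*Proof.* Condition on $\bar x$. Let $f_t$ be the density of the logarithm $y$ of the evaluation, with respect to Lebesgue measure plus a unit atom at $\infty$. Draw $\ell$ uniformly from $[0,f_t(y))$. Then $(y,\ell)$ is uniform on the region $\mathcal G_t$ under the graph of $f_t$.

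Reveal $(y,\ell)$ and the largest dyadic subinterval $I'\ni t$ such that $(y,\ell)\in\mathcal G_{t'}$ for all $t'\in I'$. Every $t'\in I'$ has the same likelihood and would reveal the same interval. So the posterior is uniform on $I'$. It remains to show that $I'$ exists almost surely and is not too short.

If $K$ is unstable for all $t\in I$, then $I'=I$. Otherwise, let $F_t$ be the closed loop. By Cramer's rule, on the stable set $\bar x^\top P_t\bar x$ is a ratio of polynomials in $t$ of degree at most $2n^2$, with denominator $\det(I-F_t\otimes F_t)$. Let $\mathcal Z\subset\mathbb C$ contain their at most $4n^2$ zeros. Stability can change only at points of $\mathcal Z$.

With probability at least $1-16n^22^{-j}$, the point $t$ is at distance at least $2^{1-j}|I|$ from $\mathcal Z$. The dyadic interval of length $4^{-j}|I|$ containing $t$ is then at distance at least $2^{-j}|I|$ from $\mathcal Z$. On that interval, either $K$ is unstable throughout, or $\log(\bar x^\top P_t\bar x)$ varies by at most $a=4n^22^{-j}$.

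In the first case all the regions $\mathcal G_{t'}$ coincide. In the second, the part of $\mathcal G_t$ outside their intersection has measure at most
$$\int\Big(\varphi(y)-\inf_{|u|\le a}\varphi(y+u)\Big)dy\le2a\int|\varphi'|\le2a\sqrt{\mathcal I}.$$
Thus, except with probability $\kappa2^{-j}$, the interval $I'$ exists and has length at least $4^{-j}|I|$. Summing over $j$ proves the lemma. ∎

**Theorem 6.1.** *Let $\mathcal D$ be smooth and let $\Omega$ be any nonempty open set of controllable plants. There is $\mu'>0$ such that the following hold for all small $\varepsilon$ and all large $T$.*

*(a) Suppose that for each plant in $\Omega$, with probability at least $3/4$, an algorithm returns an $\varepsilon$-optimal policy after at most $N$ evaluations, at policies of cost at most $L$ whose costs sum to at most $S$. Here $L$ and $S$ may be infinite. Then*
$$N\ge\mu'\Big(\frac1{\varepsilon L^2}+\log\frac1\varepsilon\Big),\qquad S\ge\mu'\Big(\frac1{\sqrt\varepsilon}+\frac1{\varepsilon L}\Big).$$

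*(b) If for each plant in $\Omega$ an algorithm has regret at most $\mathcal R$ over $T$ episodes with probability at least $3/4$, then $\mathcal R\ge\mu'T^{1/3}$.*

*Proof.* (a) Let $\mathcal E$ be the success event for $\theta_0$, and take $t^2=3\varepsilon/\mu$. By (6.2), no policy is $\varepsilon$-optimal for both $\theta_0$ and $\theta_t$. So $\mathbb P_0(\mathcal E)\ge3/4$ and $\mathbb P_t(\mathcal E)\le1/4$.

Costs are at least one, so Lemma 6.2 applies with $\Sigma=2\min\{NL^2,SL,S^2\}$. This minimum must therefore be at least a constant multiple of $1/\varepsilon$. That gives every term except the logarithm.

For the logarithm, stop the algorithm after $N$ evaluations and draw $t$ uniformly from $[0,t_0]$. Apply Lemma 6.3 at each step. By Markov's inequality, with probability at least $3/4$ the final posterior is uniform on an interval of length at least $t_02^{-4\kappa N}$. By (6.2), any policy is $\varepsilon$-optimal only for a set of $t$ of diameter at most $\sqrt{2\varepsilon/\mu}$. Hence
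$$\frac34\le\frac14+\frac{2^{4\kappa N}\sqrt{2\varepsilon/\mu}}{t_0},$$
which forces $N$ to be at least a constant multiple of $\log(1/\varepsilon)$.

(b) We may assume $\mathcal R\ge1$. Take $t^2=3\mathcal R/(\mu T)$. If $t>t_0$, then $\mathcal R$ is already at least a constant multiple of $T$. Otherwise, by (6.2), the regrets of any sequence of policies for $\theta_0$ and $\theta_t$ sum to at least $3\mathcal R$.

Apply Lemma 6.2 to the event that the regret for $\theta_0$ is at most $\mathcal R$, with $\Sigma=2\mathcal R^2$. This gives $1/2\le\kappa t\sqrt2\,\mathcal R$, so $\mathcal R^3$ is at least a constant multiple of $T$. ∎

## 7. Summary and discussion

With known weights and controllable dynamics, the one-point complexity of LQR is of order $\log(1/\varepsilon)$ for smooth initial distributions with a density. The rate $1/\varepsilon$ appears when the evaluated policies must have bounded cost, and Theorems 5.1 and 6.1 describe the transition between the two regimes. The improvement persists when each experiment is charged its cost, since the optimal total is of order $\varepsilon^{-1/2}$.

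Three limitations remain. Theorem 4.1 bounds evaluations only, and we do not know how to carry out the model selection in Algorithm 1 in polynomial time. The constants $L_0$ and $\kappa$ in Theorem 5.1 come from compactness and may grow quickly with the dimension. Finally, for algorithms restricted to stable policies, the logarithmic terms of the upper and lower bounds differ by a factor $\log\log(1/\varepsilon)$.

## Appendix A. Necessity of the assumptions

**Proposition A.1.** *Let $x_0$ be standard Gaussian. In each of the following families, any algorithm that finds an $\varepsilon$-optimal policy with probability $3/4$ for every $t\in[0,1]$ needs order $1/\varepsilon$ evaluations, with no restriction on the policies it evaluates.*

*(a) Unknown weight: $n=m=1$, $A=1/2$, $B=Q=1$ and $R=1+t$.*

*(b) Uncontrollable plant: $A=\begin{pmatrix}0&t\\0&0\end{pmatrix}$, $B=\begin{pmatrix}1\\0\end{pmatrix}$, $Q=I$ and $R=1$.*

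*Proof.* It suffices to show that the optimal policy has nonzero derivative in $t$, and that $H^2=\mathcal O(t^2)$ between parameters $0$ and $t$, uniformly in $K$. The argument of Lemma 6.2, with $t$ of order $\sqrt\varepsilon$, then applies.

(a) The optimal gain is $A/(1+R/P^*)$. The ratio $P^*/R$ is the optimal cost for weights $(1/R,1)$, so it has negative derivative in $R$. The stable set does not depend on $t$, and $P$ changes by a factor of at most $1+t$. Apply (6.1).

(b) A policy $K=(k_1,k_2)$ is stable exactly when $|k_1|<1$. In that case
$$\|x\|_{P_t}^2=\|x\|^2+(Kx)^2+\frac{1+k_1^2}{1-k_1^2}(Kx-tx_2)^2.$$
The optimal policy is $(0,t/2)$.

If $|k_1|\le1/2$, the norms $\|x\|_{P_t}$ and $\|x\|_{P_0}$ differ by at most $2t\|x\|$, and (6.1) applies. Otherwise put $Ux=(x_1-tx_2/k_1,\,x_2)$, so that $KUx=Kx-tx_2$. Then $\|x\|_{P_t}$ and $\|Ux\|_{P_0}$ differ by at most $3t\|x\|$. The Gaussian vectors $Ux_0$ and $x_0$ have $H^2=\mathcal O(t^2)$. The claim follows from (6.1) and the triangle inequality for $H$. ∎

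## Appendix B. Extension to noisy dynamics and finite rollouts

**Noisy dynamics.** In the second setting of [2, 4], $\gamma<1$, $x_0=0$, and independent disturbances $z_j\sim\mathcal D$ are added to the dynamics. An evaluation is $Y=\|\sum_jX_j\|^2$, where
$$X_j=\big(\gamma^{t/2}W_K^{1/2}(A-BK)^{t-1-j}z_j\,\mathbf 1_{t>j}\big)_{t\ge0}.$$
When the cost is finite, the $X_j$ are independent centered elements of $\ell^2$, and $\mathbb EY=\frac\gamma{1-\gamma}\mathcal C_{\sqrt\gamma\theta}(K)$.

As in Lemma 2.3, $\mathbb E\|X_j\|^4\le\nu(\mathbb E\|X_j\|^2)^2$. Expanding the fourth power of the norm gives $\mathbb EY^2\le\max\{\nu,3\}(\mathbb EY)^2$. So Lemma 2.3(a) still holds.

If $K$ is unstable for the scaled plant, condition on $z_1,z_2,\dots$. The values of $z_0$ with $Y<\infty$ form either the empty set or a proper affine subspace. Hence $Y=\infty$ almost surely when $\mathcal D$ has a density. Theorems 4.1 and 5.1 therefore hold in this setting, after rescaling costs by $\gamma/(1-\gamma)$.

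**Finite rollouts.** Return to random initialization. For a stable policy of cost $\mathcal C$ we have $F^\top PF\preceq(1-1/\mathcal C)P$. Stopping a rollout after $\ell$ steps therefore changes its expected cost by a relative amount at most $e^{-\ell/\mathcal C}$. The truncated cost is a positive semidefinite quadratic form in $x_0$, so it obeys the same second-moment bound.

With $L=\infty$, Algorithm 2 needs only the constant relative accuracy $\tau_k=1/36$, and the costs in round $k$ are at most $2/s_k$. Rollouts of length $\mathcal O(1/s_k)$ suffice. The algorithm then uses $\mathcal O(\varepsilon^{-1/2}\log(1/\delta))$ system transitions in total.
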